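# On the Learning Time of Thompson Sampling in High Dimensions: Local Search and Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Combes showed that Thompson Sampling (TS) can need a time exponential in the dimension to learn a combinatorial semi-bandit. We study which combinatorial structures cause this, and what TS achieves in the meantime. On every combinatorial set, unmodified TS performs as well as local search with exchanges of size $k$, up to an error $\varepsilon$ per item, once the horizon per item exceeds $\varepsilon^{-O(k)}$. For packing problems with bounded interference we prove a converse. Up to polynomial factors, the worst-case learning time is $\varepsilon^{-\Theta(\kappa)}$, where $\kappa$ is an isoperimetric function of the conflict graph evaluated at $\Theta(\varepsilon)$. This characterizes the classes of packing problems on which TS escapes the curse of dimensionality. It also gives sharp rates: the worst-case regret per item and per round has order $\ln\ln T/\ln T$ for matchings and for two matroids, order $\sqrt{\ln\ln T/\ln T}$ for unit disk graphs, and order $1$ for three matroids.

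## 1 Introduction

A linear combinatorial semi-bandit has $d$ items, a known family $\mathcal X$ of subsets of $[d]$ called decisions, and an unknown parameter $\theta\in[0,1]^d$. In round $t$ the learner picks $x(t)\in\mathcal X$. Each item $i\in x(t)$ then yields an independent Bernoulli$(\theta_i)$ reward, which is observed. For a vector $w$ we write $w(x)=\sum_{i\in x}w_i$, and we set $m=\max_{x\in\mathcal X}|x|$. With $x^\star$ an optimal decision, the gaps and the regret are
$$\Delta_x=\theta(x^\star)-\theta(x),\qquad R(T,\theta)=\sum_{t=1}^T\mathbb E\,\Delta_{x(t)} .$$

TS starts from the uniform prior, draws $V(t)$ from the posterior, and plays the best decision for $V(t)$. Zhang and Combes [1] proved that when $\mathcal X$ consists of two disjoint paths, TS can ignore the better path for a time exponential in $d$. They saw similar behaviour in simulations on matchings, and argued that the phenomenon is general. Two questions remain. For which sets $\mathcal X$ does TS suffer from the dimension? And how good are its decisions at horizons that are not exponential?

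**Our contribution.** We answer the second question with a bound that holds for all sets, and the first with a characterization for packing problems.

(i) On every set $\mathcal X$, TS is at least as good as the worst local optimum for exchanges of about $\ln T/\ln\ln T$ items, up to a vanishing error per item (Theorem 1). The bound has no term exponential in $m$ or $d$.

(ii) For independent sets of a conflict graph with bounded interference, this guarantee is tight. The worst-case learning time is determined by an isoperimetric function of the graph (Theorems 2 and 3). We obtain necessary and sufficient conditions for dimension-free learning and for polynomial learning time (Corollary 4).

(iii) We find the order of the worst-case regret of TS for several standard problems (Theorem 5 and Table 1).

(iv) If the gap per item is fixed, TS finds an optimal matching in polynomial expected time (Theorem 6). The exponential growth seen in the matching experiments of [1] therefore cannot persist.

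**Table 1.** Worst-case value of $R(T,\theta)/(mT)$ over all dimensions, for TS without forced exploration. Here $h$ is the horizon per item, defined in Section 2.1.

| Decisions | Regret per item and per round |
|---|---|
| One matroid | polynomially small in $h$ (see also [3]) |
| Matchings, or intersection of two matroids | $\Theta(\ln\ln h/\ln h)$ |
| Independent sets of unit ball graphs in $\mathbb R^r$, $r\ge2$ | $\Theta\big((\ln\ln h/\ln h)^{1/r}\big)$ |
| 3-dimensional matchings, or intersection of three matroids | $\Theta(1)$ |

TS solves the offline problem exactly in every round, so computational hardness plays no role here. The table nevertheless follows the performance of local search. The reason is that TS will try a decision that needs a few samples to be optimistic, but almost never one that needs many.

**Related work.** Problem dependent bounds for TS are given in [3, 4]. They contain a term exponential in the size of the optimal decision, and so say nothing at polynomial horizons. The known exception is a single matroid [3, 6]. Lower bounds are proved for a product reward in [3] and for two paths in [1].

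Later work removes the exponential term by changing the sampling distribution, through inflated Gaussian samples [2, 5] or a shared Gaussian seed [5]. Bayesian bounds [10] average over $\theta$, and [8, 9] study TS with approximate solvers. We keep the original algorithm and take the worst case over $\theta$. CUCB has regret $O(\sqrt{dmT\ln T}+dm)$ on every set [7], so the slow rates in Table 1 are due to TS and not to the problems.

Several of our tools have earlier sources.

- Posterior odds were used by Agrawal and Goyal [11], and the proof of Theorem 6 localizes an argument of Wang and Chen [3].
- The local search bounds for two matroids and for geometric graphs are known in essence [12, 13].
- Lemma 8 is close in spirit to arguments for stochastic optimization with few queries [14, 15].
- Our lower bound uses the idea of [1] that unplayed items of mean $1$ are jointly underestimated, and combines it with a Peierls count of clusters.
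- Isoperimetry is known to govern metastability for hard-core and logit dynamics [16, 17]. Those processes update one site at a time by definition, whereas TS reoptimizes globally.

## 2 Model

### 2.1 Horizon per Item and Learning Time

At least $d/m$ rounds are needed to see every item once. We therefore measure time by the *horizon per item*
$$h=\frac{mT}{d\ln(ed/m)} .$$
We always have $h\le T$, and $h\ge T/4$ when $d\le2m$.

The *learning time* $T_{\mathcal X}(\varepsilon)$ is the least integer $T_0\ge1$ such that $R(T,\theta)\le\varepsilon mT$ for all $T\ge T_0$, all $\theta$, and all forced explorations as defined below.

### 2.2 TS and Forced Exploration

Attach to each item $i$ an i.i.d. Bernoulli$(\theta_i)$ sequence, independently across items. Each observation of $i$ reveals the next term. Let $N_i(t)$ be the number of terms seen before round $t$, and $A_i(t)$ their sum. TS draws independent samples
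$$V_i(t)\sim\mathrm{Beta}\big(A_i(t)+1,\;N_i(t)-A_i(t)+1\big)$$
and plays a decision maximizing $\sum_{i\in x}V_i(t)$. We write $\mathbb P_t$ for probability given the history before round $t$, and we drop $t$ from $V(t)$ when it is clear.

A *forced exploration* is a deterministic vector $\ell\in\mathbb N^d$: item $i$ is observed $\ell_i$ times before round 1, at no cost. This covers the forced rounds of [1], as well as logged data in which some items are missing. We call the case $\ell=0$ *plain TS*. All our upper bounds hold for every $\ell$.

## 3 Main Results

This section states the theorems and explains the arguments. Complete proofs are in Appendix B.

### 3.1 Combinatorial Sets and Their Geometry

A decision $x$ is a *$k$-local optimum* for $w$ if $w(z)\le w(x)$ for every $z\in\mathcal X$ with $|z\setminus x|\le k$. The *locality gap* of $\mathcal X$ is
$$\lambda_k=\sup\{w(y)-w(x):\ w\in[0,1]^d,\ y\in\mathcal X,\ x\text{ a $k$-local optimum for }w\}.$$

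In a *packing problem*, $\mathcal X$ is the family of independent sets of a conflict graph $G$ on $[d]$. We say that $G$ has *interference at most $q$* if no vertex has $q+1$ pairwise non-adjacent neighbours. Matchings have $q=2$, and 3-dimensional matchings have $q=3$. In a unit ball graph the items are points of $\mathbb R^r$, in conflict when their distance is at most $1$, and $q$ depends only on $r$.

For a vertex set $S$ of a graph $B$, let $\partial S$ be the set of edges of $B$ with exactly one end in $S$. The *Følner function* $\kappa_G(\varepsilon)$ is the least $k\ge1$ such that every nonempty induced bipartite subgraph $B$ of $G$ has a nonempty vertex set $S$ with
$$|S|\le k\quad\text{and}\quad|\partial S|\le\varepsilon|S| .$$
Bipartite subgraphs appear because the symmetric difference of two decisions induces one.

We call $B$ a *$(k,\varepsilon)$-expander* if $|\partial S|\ge\varepsilon|S|$ whenever $|S|\le k$. If $G$ has interference at most $q$ and $\kappa_G(\varepsilon)>k$, then $G$ contains an induced bipartite $(k,\varepsilon)$-expander of maximum degree at most $q$.

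### 3.2 General Combinatorial Sets

**Theorem 1.** *For every $\mathcal X$, $\theta$, $T$, integer $k\ge1$ and $\varepsilon\in(0,1)$, the regret of TS satisfies*
$$R(T,\theta)\le T(\lambda_k+8\varepsilon m)+\frac{3d}{\varepsilon^2}\ln\frac{23d}{\varepsilon^2m}+m\Big(\frac2\varepsilon\Big)^{4k+5}.$$
*In particular, $R(T,\theta)\le T(\lambda_k+10\varepsilon m)$ whenever $h\ge(2/\varepsilon)^{4k+6}$.*

The algorithm does not depend on $k$ or $\varepsilon$, so the bound holds for all their values at once.

The analyses in [3, 4] pay for the event that up to $m$ samples are accurate together. We use only events involving $k$ samples. If the sampled optimum is far below $\theta(x^\star)-\lambda_k$, there are many small improving exchanges that rely on poorly known items of $x^\star$. Each is supported by the samples with probability $\varepsilon^{O(k)}$. TS therefore plays many poorly known items in expectation, and this cannot go on for long.

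For the two paths of [1], $\lambda_k=m$ for all $k<m$, and the theorem gives nothing. Crossings between the paths change this. Consider source-to-sink paths in a layered graph where each vertex can reach every vertex $s$ layers later. Splicing a segment of one path into another loses at most $2s$, so $\lambda_k\le2s\lceil m/(k-2s)\rceil$ for $k>2s$. The horizon per item needed for a given accuracy is then independent of the length of the paths.

### 3.3 Packing Problems

A graph of maximum degree at most $q$ is *balanced* if it has edge weights $a_e\ge1/(2q)$ that sum to $1$ at every vertex. Regular graphs of positive degree are balanced. To *duplicate* an item $D$ times is to replace it by $D$ mutually conflicting copies with the same outside neighbours. For matchings, the copies are parallel edges.

**Theorem 2.** *For each $q\ge2$ there are $c,C>0$ with the following property. Let $B$ be a bipartite $(k,\varepsilon)$-expander on $n$ vertices, of maximum degree at most $q$, with $k>q$ and $0<\varepsilon\le1/2$. Let*
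$$1\le T\le\max\{ck,\ \varepsilon^{-ck}/n\}.$$
*In each of the following cases there is a $\theta$ such that $\mathbb E\,\Delta_{x(t)}\ge c\varepsilon n$ for all $t\le T$.*

*(a) The conflict graph is $B$, and TS is run after a suitable forced exploration with $\max_i\ell_i\le C\varepsilon^{-2}\ln(nT/\varepsilon)$.*

*(b) $B$ is balanced, the items on one side are duplicated a suitable number $D\le C\varepsilon^{-3}\ln(nT)$ of times, and plain TS is run.*

In the construction, TS settles on one side of $B$ while the other side is slightly better. Switching a small cluster is unprofitable because of its boundary. Switching a large cluster requires many unplayed items to draw samples near $1$, which has probability $\varepsilon^{\Omega(k)}$.

Let $T_G^\star(\varepsilon)$ be the largest learning time among the packing problems given by induced subgraphs of $G$, that is, obtained by withdrawing items. Theorems 1 and 2 together determine it.

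**Theorem 3.** *Let $G$ have $d$ vertices and interference at most $q$, where $q\ge2$. For all $\varepsilon\in(0,1/2]$,*
$$\ln T_G^\star(12\varepsilon)\le21\,\kappa_G(\varepsilon)\ln(1/\varepsilon)+2\ln d,$$
$$\ln T_G^\star(c\varepsilon)\ge c\,\big(\kappa_G(\varepsilon)-q-1\big)\ln(1/\varepsilon)-\ln d,$$
*where $c>0$ depends only on $q$.*

**Corollary 4.** *Let $\mathcal G$ be a class of conflict graphs of bounded interference, closed under induced subgraphs.*

*(i) $R(T,\theta)/(mT)$ tends to $0$ as $h\to\infty$, uniformly over $G\in\mathcal G$, $\theta$ and $\ell$, if and only if $\sup_{G\in\mathcal G}\kappa_G(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(ii) The learning time on $\mathcal G$ is polynomial in $d$ for every fixed $\varepsilon>0$ if and only if $\kappa_G(\varepsilon)=O(\ln 2d)$ on $\mathcal G$ for every fixed $\varepsilon>0$.*

The condition in (i) says that the bipartite graphs of $\mathcal G$ form a hyperfinite family in the sense of Elek [18]. This is the analogue of amenability for finite graphs.

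### 3.4 Sharp Rates without Forced Exploration

For a family of combinatorial sets, let $\rho(h)$ be the supremum of $R(T,\theta)/(mT)$ for plain TS. The supremum is over all sets in the family, all $\theta$, and all $T$ whose horizon per item is at least $h$. Parallel edges, repeated triples and coincident points are allowed.

**Theorem 5.** *As $h\to\infty$:*

*(i) For independent sets of one matroid, $\rho(h)=O(h^{-1/10})$.*

*(ii) For matchings, for bipartite matchings, and for common independent sets of two matroids, $\rho(h)=\Theta(\ln\ln h/\ln h)$.*

*(iii) For independent sets of unit ball graphs in $\mathbb R^r$ with $r\ge2$ fixed, $\rho(h)=\Theta\big((\ln\ln h/\ln h)^{1/r}\big)$.*

*(iv) For 3-dimensional matchings, and hence for three matroids, $\rho(h)=\Theta(1)$. More precisely, there is a universal $c>0$ such that, for infinitely many $m$, some instance with $d=O(m^2)$ has $R(T,\theta)\ge cmT$ for all $T\le e^{cm}$.*

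Part (i) is included for comparison, and its exponent is not optimized. Part (ii) says that on matchings the cost is exponential in the accuracy instead of the dimension. A horizon per item of $\varepsilon^{-\Theta(1/\varepsilon)}$ is necessary and sufficient for accuracy $\varepsilon$ in the worst case.

### 3.5 Packing Problems: Fixed Gap per Item

We say that $\theta$ has *margin* $\delta\in(0,1]$ if $\Delta_x\ge\delta|x\triangle x^\star|$ for all $x\in\mathcal X$. Let $\tau$ be the first round in which $x^\star$ is played.

**Theorem 6.** *Consider a packing problem with margin $\delta$, and let $k=\kappa_G(\delta/2)$. For a universal constant $C$,*
$$R(T,\theta)\le\frac{144\,md\ln T}{\delta^2}+m\Big(\frac{Cd}{\delta^3}\Big)^{k},\qquad\mathbb E\,\tau\le\Big(\frac{Cd}{\delta^3}\Big)^{k+1}.$$
*For matchings, $k\le\lceil4/\delta\rceil$.*

The matching experiments of [1] put mean $1$ on a maximum matching and mean $1-\delta_0$ on the other edges. They suggest that $\mathbb E\,\tau$ grows exponentially in $m$ at fixed $\delta_0$. Every matching $x$ satisfies $|x\setminus x^\star|\le|x^\star\setminus x|$, so these instances have margin $\delta_0/2$. Thus $\mathbb E\,\tau$ is polynomial in $d$, of degree $O(1/\delta_0)$.

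This conclusion requires all matchings to be decisions. If only perfect matchings are allowed, an even cycle reproduces the two-path example.

## 4 Conclusion

At horizons that are not exponential in the dimension, TS inherits the guarantees of local search. On packing problems its worst-case learning time is set by the isoperimetry of the conflict graph. Matchings, two matroids and geometric interference graphs escape the curse of dimensionality at a logarithmic rate, while expanders do not escape it.

Three cases remain open. For unbalanced graphs, our converse uses a forced exploration that omits some items, and we do not know whether this is needed. The lower bounds of Theorem 5 use duplicated items, so for the complete bipartite graph we have only the upper bound. Finally, we have no general converse to Theorem 1 outside packing problems.

## A Known Results on Matroids and Expanders

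The following facts are used only for Theorem 5.

**(F1) Exchange** [19]. If $x$ and $y$ are independent in a matroid, there is a partial injection $\pi:y\setminus x\to x\setminus y$ such that $x+i-\pi(i)$ is independent when $\pi(i)$ is defined, and $x+i$ is independent otherwise.

**(F2) Weight splitting** (Edmonds and Frank; see [20, Chapter 41]). If $x$ maximizes $w$ over the common independent sets of matroids $M_1$ and $M_2$, then $w=w^1+w^2$ for real vectors such that $x$ maximizes $w^j$ over the independent sets of $M_j$, for $j=1,2$.

**(F3) Expanders.** For infinitely many $n$ there is a 3-regular bipartite $(n/2,1/12)$-expander on $n$ vertices. This follows from [21] and Cheeger's inequality, since $(3-2\sqrt2)/2>1/12$.

## B Proofs

### B.1 Technical Results

Fix a tolerance $\varepsilon\in(0,1)$. The odds of an event of probability $p$ are $p/(1-p)$. Under the posterior of item $i$ after its first $j$ observations, let $o_i^-(j)$ be the odds of $\{V_i<\theta_i-\varepsilon\}$ and $o_i^+(j)$ the odds of $\{V_i>\theta_i+\varepsilon\}$. Put $W_i=\sum_{j\ge0}o_i^-(j)$. These variables depend only on the reward sequence of item $i$, so they are independent across items.

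**Lemma 7.** *With $\beta=4\varepsilon^2/9$, we have $\mathbb E\,o_i^\pm(j)\le(3/\varepsilon)(1-\beta)^j$. Hence $\mathbb E\,W_i\le7/\varepsilon^3$.*

*Proof.* By symmetry it suffices to treat $o_i^-$. We may assume $\theta_i>\varepsilon$, since otherwise $o_i^-=0$. Let $L$ be the likelihood of the first $j$ observations, and let $I=[\theta_i-2\varepsilon/3,\ \theta_i-\varepsilon/3]$. By the Cauchy–Schwarz inequality,
$$o_i^-(j)\le\frac{\int_0^{\theta_i-\varepsilon}L(u)\,du}{\int_IL(v)\,dv}\le\frac9{\varepsilon^2}\int_0^{\theta_i-\varepsilon}\!\!\int_I\frac{L(u)}{L(v)}\,dv\,du .$$
For $u$ and $v$ in these ranges,
$$\mathbb E\,\frac{L(u)}{L(v)}=\Big(\theta_i\frac uv+(1-\theta_i)\frac{1-u}{1-v}\Big)^j=\Big(1-\frac{(v-u)(\theta_i-v)}{v(1-v)}\Big)^j\le(1-\beta)^j .$$
Integrate, and then sum over $j$. ∎

Write $F(w)=\max_{x\in\mathcal X}w(x)$. The next lemma shows that if raising all the weights improves the optimum by much more than $\lambda_k$, then raising a sparse random set of them already yields a proportional improvement.

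**Lemma 8.** *Let $u\le v$ in $[0,1]^d$ and $\varepsilon\in(0,1)$. Let $J$ contain each item independently with probability at least $p>0$. Let $u^J$ equal $v$ on $J$ and $u$ elsewhere. Then*
$$F(v)-F(u)\le\lambda_k+3\varepsilon m+\frac{3k}{\varepsilon p^k}\,\mathbb E\big[F(u^J)-F(u)\big].$$

*Proof.* Call $x$ *stable* for $w\in[0,1]^d$ if $w(z)\le w(x)+\varepsilon$ for all $z\in\mathcal X$ with $|z\setminus x|\le k$. We first show that a stable $x$ satisfies
$$F(w)\le w(x)+\lambda_k+3\varepsilon m.\tag{1}$$
Set $w_i'=w_i+\varepsilon$ on $x$ and $w_i'=(w_i-\varepsilon)^+$ elsewhere, and let $|z\setminus x|\le k$. If $z$ omits an item of $x$, then $w'(z)-w'(x)\le w(z)-w(x)-\varepsilon\le0$. If $z\supseteq x$, each added item has $w_i\le\varepsilon$, so $w'(z)=w'(x)$. Hence $x$ is a $k$-local optimum for $w'/(1+\varepsilon)\in[0,1]^d$. For any decision $y$ it follows that
$$w(y)-w(x)\le w'(y)-w'(x)+2\varepsilon m\le(1+\varepsilon)\lambda_k+2\varepsilon m .$$
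Since $\lambda_k\le m$, this gives (1).

We now reveal $J$ gradually. At each stage, let $w_i=u_i^J$ if the membership of $i$ has been revealed, and $w_i=v_i$ otherwise. Start with $x=x_0$, a maximizer for $u$, and reveal its items. While $x$ is not stable for $w$, make the following *attempt*:

1. Choose $z\in\mathcal X$ with $|z\setminus x|\le k$ and $w(z)>w(x)+\varepsilon$.
2. Reveal the unrevealed items of $z$.
3. If they all belong to $J$, the attempt succeeds and $x$ is replaced by $z$.

The items of the current $x$ are always revealed, so $w(x)=u^J(x)$. An attempt reveals at most $k$ items, so it succeeds with conditional probability at least $p^k$.

Let $\Gamma=F(u^J)-F(u)$. The value $u^J(x)$ starts at $F(u)$ or above, and rises by more than $\varepsilon$ at each success. There are thus at most $\Gamma/\varepsilon$ successes. Each failure reveals a new item, so the number $Q$ of attempts is bounded, and
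$$\mathbb E\,Q\le\frac{\mathbb E\,\Gamma}{\varepsilon p^k}.$$

When the procedure stops, (1) gives $F(w)\le F(u)+\Gamma+\lambda_k+3\varepsilon m$. Moreover,
$$F(v)-F(w)\le\|v-w\|_1\le v(x_0)-u(x_0)+kQ .$$
Finally, $p\,\big(v(x_0)-u(x_0)\big)\le\mathbb E\,[u^J(x_0)-u(x_0)]\le\mathbb E\,\Gamma$. Taking expectations proves the lemma, because $1+1/p+k/(\varepsilon p^k)\le3k/(\varepsilon p^k)$. ∎

**Lemma 9.** *In a packing problem, let $k=\kappa_G(\varepsilon)$, let $x\ne y$ be decisions, and let $w\in[0,1]^d$. There are a partition of $x\triangle y$ into nonempty sets $S_j$ of size at most $k$, and decisions $z_j$ with $x\triangle z_j\subseteq S_j$, such that*
$$\sum_j\big(w(z_j)-w(x)\big)\ge w(y)-w(x)-\varepsilon|x\triangle y| .$$
*In particular, $\lambda_k\le2\varepsilon m$.*

*Proof.* The graph induced on $x\triangle y$ is bipartite. Repeatedly remove from it a set $S_j$ of size at most $k$ that has at most $\varepsilon|S_j|$ edges to the remaining vertices. In total, at most $\varepsilon|x\triangle y|$ edges join different parts.

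Let $y_j$ consist of the vertices of $S_j\cap y$ that meet no such edge. All neighbours of $y_j$ in $x$ lie in $S_j$, so $z_j=(x\setminus S_j)\cup y_j$ is a decision. Together, these exchanges remove each item of $x\setminus y$ once, and add all but at most $\varepsilon|x\triangle y|$ items of $y\setminus x$. This proves the inequality. If $x$ is a $k$-local optimum, its left side is at most $0$, which gives the bound on $\lambda_k$. ∎

### B.2 Proof of Theorem 1

Use the odds with tolerance $\varepsilon$. Since $V(x(t))=F(V)$,
$$\Delta_{x(t)}=\big[\theta(x^\star)-F(V)\big]+\big[V(x(t))-\theta(x(t))\big].\tag{2}$$

**The first term.** Define the set of poorly known optimal items
$$U_t=\{i\in x^\star:\ \varepsilon<o_i^-(N_i(t))\le7/\varepsilon^4\},$$
which is determined by the history. Outside $U_t$, put $u_i=v_i=V_i$. On $U_t$, put $u_i=0$ and $v_i=(\theta_i-\varepsilon)^+$. Let $J$ contain all items outside $U_t$, together with those $i\in U_t$ for which $V_i\ge\theta_i-\varepsilon$.

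Given the history, $J$ is independent of $(u,v)$. It contains each item independently with probability at least $1/(1+7\varepsilon^{-4})\ge\varepsilon^4/8$. Since $u\le u^J\le V$,
$$F(u^J)-F(u)\le V(x(t))-u(x(t))\le|x(t)\cap U_t| .$$
Apply Lemma 8 conditionally on the history and on $(u,v)$, and use $F(u)\le F(V)$. This gives
$$\mathbb E\,F(v)\le\mathbb E\,F(V)+\lambda_k+3\varepsilon m+\frac{3k\,8^k}{\varepsilon^{4k+1}}\,\mathbb E\,|x(t)\cap U_t| .$$

To bound $F(v)$ from below, consider an item $i\in x^\star$.

- If $i\in U_t$, then $v_i\ge\theta_i-\varepsilon$.
- If $o_i^-(N_i(t))\le\varepsilon$, the conditional mean of $v_i=V_i$ is at least $\theta_i-2\varepsilon$.
- Otherwise $W_i>7/\varepsilon^4$. This has probability at most $\varepsilon$, by Lemma 7 and Markov's inequality.

Therefore $\mathbb E\,F(v)\ge\mathbb E\,v(x^\star)\ge\theta(x^\star)-3\varepsilon m$.

Each play of $i$ increases $N_i$, and at most $W_i/\varepsilon$ indices $j$ have $o_i^-(j)>\varepsilon$. Hence $\sum_t\mathbb E\,|x(t)\cap U_t|\le7m/\varepsilon^4$. Since $21k\,8^k\le2^{4k+5}$, the first term of (2) contributes at most
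$$T(\lambda_k+6\varepsilon m)+m(2/\varepsilon)^{4k+5}$$
to the regret.

**The second term.** It is at most $\varepsilon m$ plus the number of played items with $V_i>\theta_i+\varepsilon$. Items with $o_i^+(N_i(t))\le\varepsilon m/d$ add at most $\varepsilon m$ per round to the expectation of this number.

Put $M=3d/(\varepsilon^2m)$. By Lemma 7 and Markov's inequality, the expected total number of plays of items with larger odds is at most
$$d\sum_{j\ge0}\min\{1,M(1-\beta)^j\}\le\frac{d(\ln M+2)}\beta\le\frac{3d}{\varepsilon^2}\ln\frac{23d}{\varepsilon^2m}.$$
Adding the two contributions proves the first claim.

If $h\ge(2/\varepsilon)^{4k+6}$, each of the last two terms in the theorem is at most $\varepsilon mT$. This follows from $T\ge h$ and from $\ln\frac{23d}{\varepsilon^2m}\le\frac{23}{\varepsilon^2}\ln\frac{ed}m$. ∎

### B.3 Proof of Theorem 2

Let $x$ and $y$ be the two sides of $B$. Every component has more than $k\ge q+1$ vertices. In particular no vertex is isolated, and $|x|\ge n/(q+1)$.

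Set $b=1/(3q^5)$. Choose $c_0>0$, depending only on $q$, so that
$$4qc_0\le b,\qquad q^2(2ec_0/b)^b\le\frac1{32(q+1)},\tag{3}$$
and put $\delta=c_0\varepsilon$.

**Step 1: the instance.** We construct a set $H\subseteq y$ and edge weights $a_e\ge1/(2q)$. With $w_v=\sum_{e\ni v}a_e$, we require that

- $w_v\le1$ for all $v$, with equality on $H$;
- every vertex is within distance $4$ of $H$.

In case (b), take $H=y$ and the balancing weights.

In case (a), let $H$ be a maximal set of vertices of $y$ of degree at least $2$, no two of which share a neighbour. Give weight $1/\deg(i)$ to the edges at each $i\in H$, and weight $1/(2q)$ to all other edges. Then $w=1$ on $H$ and $w\le1/2$ on $y\setminus H$. A vertex of $x$ has at most one neighbour in $H$, so its weight is at most $\frac12+\frac{q-1}{2q}<1$.

For the distance condition, each vertex of $x$ has a neighbour of degree at least $2$, since otherwise its component would have at most $q+1$ vertices. By maximality, that neighbour is within distance $2$ of $H$. Vertices of $x$ are thus within distance $3$ of $H$, and vertices of $y$ within distance $4$.

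Set $\theta_v=w_v$ on $y$ and $\theta_v=w_v-\delta$ on $x$. These values lie in $[0,1]$. Every independent set $z$ has $w(z)\le\sum_ea_e=w(y)$, so
$$\Delta_z\ge\delta|z\cap x| .\tag{4}$$

In case (a), force $\ell_0$ observations of each item outside $H$, and none of the items of $H$.

In case (b), duplicate each $v\in x$ into $D$ copies of mean $\theta_v$, and let $V_v$ denote the largest of their samples. The decision of TS then projects to a maximum weight independent set of $B$ for $V$, and we identify it with this projection.

**Step 2: control of the samples outside $H$.** Let $\mathcal E$ be the event that, for all $t\le T$,
$$V_v(t)\ge w_v-2\delta\ \text{ for all } v\in x,\qquad V_v(t)\le w_v+\delta\ \text{ for all } v\in y\setminus H .$$
Use Lemma 7 with tolerance $\delta$. In case (a), each of these inequalities fails with probability at most
$$\sum_{j\ge\ell_0}\mathbb E\,o_v^\pm(j)\le7\delta^{-3}e^{-4\delta^2\ell_0/9}.$$

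In case (b), $y\setminus H$ is empty. In every round, a copy $i$ of $v$ has $\mathbb P_t(V_i\ge\theta_v-\delta)\ge1/(1+W_i)$. By Jensen's inequality, $\mathbb E\,[1/(1+W_i)]\ge\delta^3/8$. The $W_i$ are independent, so each inequality fails with probability at most
$$\mathbb E\prod_i\Big(1-\frac1{1+W_i}\Big)\le(1-\delta^3/8)^D .$$

There are at most $nT$ inequalities. We can therefore choose $\ell_0$ or $D$ of the size stated in the theorem so that $\mathbb P(\mathcal E)\ge3/4$.

**Step 3: the structure of a decision.** Let $z$ be the decision in a round $t\le T$. Samples are almost surely positive, so $z$ is a maximal independent set. Hence $x\setminus z$ is exactly the set of neighbours of $z\cap y$.

Call the connected components of the graph induced on $z\triangle x$ *clusters*. A cluster $S$ contains all neighbours of $S\cap y$, so
$$w(S\cap x)-w(S\cap y)=\sum_{e\in\partial S}a_e\ge\frac{|\partial S|}{2q}.$$
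Replacing $S\cap y$ by $S\cap x$ in $z$ gives another independent set. Since $z$ is optimal for $V$, we have $V(S\cap y)\ge V(S\cap x)$. On $\mathcal E$, these two facts imply
$$\frac{|\partial S|}{2q}+\sum_{i\in S\cap H}(1-V_i)\le2\delta|S| .\tag{5}$$
Thus $|\partial S|\le4q\delta|S|<\varepsilon|S|$, which forces $|S|>k$.

From each vertex of $S$, follow a path of length at most $4$ to $H$. The path either ends in $S\cap H$ or crosses an edge of $\partial S$. A ball of radius $4$ has at most $q^5$ vertices, so
$$|S|\le q^5\big(|S\cap H|+|\partial S|\big).$$
By (3), $|\partial S|\le b|S|$. We conclude that $|S\cap H|\ge2b|S|$.

**Step 4: new clusters are rare.** Let $H_t$ be the set of items of $H$ played before round $t$. Call a cluster *old* if $|S\cap H_t|\ge b|S|$, and *new* otherwise. Let $Y_t$ be the total size of all clusters in round $t$, and $\nu_t$ the total size of the new ones. Set both to $0$ outside $\mathcal E$.

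Condition on the history. Fix a connected set of size $s$ that contains $j>bs$ items of $H\setminus H_t$. These items have never been observed, so their samples are independent and uniform. The probability that their values $1-V_i$ sum to at most $2\delta s$ is bounded by the volume of a simplex:
$$\frac{(2\delta s)^j}{j!}\le\Big(\frac{2e\delta}b\Big)^{j}\le\Big(\frac{2e\delta}b\Big)^{bs}.$$

By Step 3, on $\mathcal E$ every new cluster is such a set, with $s>k$, for which this event occurs. There are at most $nq^{2s}$ connected sets of size $s$, since each is covered by a walk around a spanning tree. By (3),
$$\mathbb E\,\nu_t\le n\sum_{s>k}s\Big(\frac{\varepsilon^b}{32(q+1)}\Big)^s\le\frac{n\,\varepsilon^{bk}}{8(q+1)}\le\frac{|x|\,\varepsilon^{bk}}8 .$$

**Step 5: old clusters grow at a bounded rate.** The clusters of a round are disjoint, and each item of $H_t$ belonged to an earlier cluster. Therefore
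$$Y_t\le\nu_t+\frac1b\sum_{t'<t}Y_{t'} .$$
This recursion gives two bounds. First, $Y_t=0$ unless $\nu_{t'}\ge1$ for some $t'\le t$, so $Y_t\le n\sum_{t'\le t}\nu_{t'}$. Second, by induction,
$$\sum_{t'\le t}Y_{t'}\le\sum_{t'\le t}(1+1/b)^{t-t'}\nu_{t'} .$$
Taking expectations in both bounds,
$$\mathbb E\,Y_t\le\min\{nT,\ (1+1/b)^T\}\,\frac{|x|\,\varepsilon^{bk}}8\le\frac{|x|}8 .$$
The last inequality holds for $T\le\max\{ck,\varepsilon^{-ck}/n\}$ whenever $c\le b\ln2/\ln(1+1/b)$.

Finally, $|z\cap x|\ge|x|\mathbf 1_{\mathcal E}-Y_t$. By (4),
$$\mathbb E\,\Delta_{x(t)}\ge\delta\Big(\frac34-\frac18\Big)|x|\ge\frac{c_0\,\varepsilon n}{2(q+1)} .$$
Decreasing $c$ if necessary completes the proof. ∎

### B.4 Proof of Theorem 3 and Corollary 4

Let $\kappa=\kappa_G(\varepsilon)$. Passing to an induced subgraph cannot increase the Følner function. By Lemma 9 and Theorem 1, every induced subgraph therefore satisfies
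$$R(T,\theta)\le12\varepsilon mT\quad\text{whenever}\quad h\ge(2/\varepsilon)^{4\kappa+6}.\tag{6}$$
Since $h\ge T/d^2$, we get $T_G^\star(12\varepsilon)\le2d^2(2/\varepsilon)^{4\kappa+6}\le d^2\varepsilon^{-21\kappa}$. This is the upper bound.

The lower bound is trivial if $\kappa\le q+1$. Otherwise $G$ contains an induced bipartite $(\kappa-1,\varepsilon)$-expander of maximum degree at most $q$. It has $n\le d$ vertices, and its decisions have size less than $n$. Theorem 2(a) then gives $T_G^\star(c\varepsilon)\ge\varepsilon^{-c(\kappa-1)}/d$. This proves Theorem 3.

Part (ii) of the corollary follows from Theorem 3, because $\mathcal G$ is closed under induced subgraphs.

In part (i), sufficiency follows from (6). For necessity, suppose that $\kappa_G(\varepsilon)$ is unbounded on $\mathcal G$ for some $\varepsilon$. By monotonicity we may take $\varepsilon\le1/2$. Then $\mathcal G$ contains a bipartite $(k,\varepsilon)$-expander for every $k$. For large $k$, Theorem 2(a) with $T=\lfloor ck\rfloor$ gives $R(T,\theta)\ge c\varepsilon mT$. A bipartite graph has $d\le2m$, so $h\ge T/4$, which tends to infinity with $k$. ∎

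### B.5 Proof of Theorem 5

**Upper bounds.** For one matroid, (F1) gives $\lambda_1=0$. Theorem 1 with $k=1$ and $\varepsilon=2h^{-1/10}$ proves (i).

For (ii) and (iii), it suffices to show that $\lambda_k\le2\varepsilon m$ for some $k=O(\varepsilon^{-r})$, where $r=1$ in (ii). Theorem 1 then applies with $\varepsilon$ equal to a large constant times $(\ln\ln h/\ln h)^{1/r}$.

*Matchings.* An induced bipartite subgraph of the conflict graph is a disjoint union of paths and cycles. Taking either a whole component or $\lceil2/\varepsilon\rceil$ consecutive vertices shows that $\kappa_G(\varepsilon)\le\lceil2/\varepsilon\rceil$. Now apply Lemma 9.

*Unit ball graphs.* Each side of an induced bipartite subgraph $B$ consists of points at mutual distance more than $1$. Hence $B$ has degree $O(1)$, and a cube of side $L\ge1$ contains $O(L^r)$ of its vertices. A randomly shifted tiling by such cubes cuts each edge with probability at most $r/L$. For some shift, some cube therefore contains a nonempty vertex set $S$ with $|\partial S|=O(|S|/L)$. Thus $\kappa_G(\varepsilon)=O(\varepsilon^{-r})$, and Lemma 9 applies.

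*Two matroids.* Let $x$ be a $k$-local optimum for $w$, and let $y$ be any decision. Take $\pi_1,\pi_2$ from (F1), and join each $i\in y\setminus x$ to $\pi_1(i)$ and $\pi_2(i)$ when these are defined. This graph has maximum degree at most $2$. We can delete at most $2m/k$ vertices of $y\setminus x$ so that each component keeps at most $k$ of them.

Consider a component, with sides $A\subseteq y\setminus x$ and $A'\subseteq x\setminus y$. By local optimality, $x$ is a maximum weight common independent subset of $x\cup A$. Apply (F2) to the two matroids restricted to $x\cup A$. Optimality of $x$ for $w^j$ gives $w^j\ge0$ on $x$. It also gives $w_i^j\le w^j_{\pi_j(i)}$ for $i\in A$, where the right side is read as $0$ if $\pi_j(i)$ is undefined. Hence
$$w(A)\le w^1(A')+w^2(A')=w(A').$$
Summing over components yields $\lambda_k\le2m/k$.

**Lower bounds.** We apply Theorem 2(b) to three families of balanced graphs.

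*Cycles.* The cycle of length $2L$ is a 2-regular $(L,1/L)$-expander. It is the conflict graph of its own matchings, and duplication adds parallel edges. The resulting decisions are bipartite matchings, and so are the common independent sets of two partition matroids.

*Grids.* For even $L\ge4$, the grid $[L]^r$ is a bipartite unit ball graph of maximum degree $q=2r$. Duplication adds coincident points.

To check expansion, route each ordered pair of vertices by correcting the coordinates in order. Each directed edge carries at most $L^{r+1}/4$ routes, so $|\partial S|\ge4|S|(L^r-|S|)/L^{r+1}$. The grid is thus an $(L^r/2,1/L)$-expander.

To balance the grid when $r=2$, give every edge weight $1/4$ and add $1/8$ along the outer cycle. Then add $+\frac14,-\frac14,\dots,+\frac14$ along the top side and along the bottom side. Every vertex now has total weight $1$, and every edge has weight at least $1/8$. For $r>2$, use these weights on all planes parallel to a given pair of axes, and average over the pairs. Each edge receives at least $\frac2r\cdot\frac18=\frac1{2q}$.

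For cycles ($r=1$) and for grids, take the largest $T$ allowed by Theorem 2. Then $\ln T=\Theta(L^r\ln L)$. After duplication, $d/m$ is polynomial in $L$, so the horizon per item is $\exp(\Theta(L^r\ln L))$. The regret satisfies $R(T,\theta)/(mT)\ge c/L$. Given a large $h$, choose the smallest even $L$ whose horizon per item is at least $h$. Then $L=O\big((\ln h/\ln\ln h)^{1/r}\big)$, which proves the lower bounds in (ii) and (iii).

*Cubic expanders.* Take $B$ from (F3). By König's theorem its edges have a proper 3-colouring. Represent each vertex by the triple of its incident edges, one of each colour. Two triples intersect exactly when the vertices are adjacent, so the independent sets of $B$ are the 3-dimensional matchings of these triples. Theorem 2(b) applies with $T=e^{\Theta(n)}$ and $D=O(n)$. Since $m=n/2$, this proves (iv). ∎

### B.6 Proof of Theorem 6

Use the odds with tolerance $\eta=\delta/4$, so that $\beta=\delta^2/36$.

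For $x\ne x^\star$, apply Lemma 9 with $y=x^\star$, $w=\theta$ and $\varepsilon=\delta/2$. The gains sum to at least $(\delta/2)\sum_j|S_j|$, so some $z_j$ gains at least $(\delta/2)|S_j|$. Hence there is a decision $z$ with
$$|z\setminus x|\le k,\qquad\theta(z)-\theta(x)>\eta|x\triangle z| .\tag{7}$$

Let $O_t$ be the event that $V_i>\theta_i+\eta$ for some $i\in x(t)$. We count the suboptimal rounds according to whether $O_t$ occurs.

**Suboptimal rounds without $O_t$.** In such a round, take $z$ from (7) for $x=x(t)$, and let
$$Z=\{i\in z\setminus x:\ V_i<\theta_i-\eta\}.$$
Suppose that $V'$ agrees with $V$ outside $Z$, and that $V_i'\ge\theta_i-\eta$ on $Z$. By (7), $V'(z)>V'(x)=F(V)$. It follows that $Z$ is nonempty and that every maximizer for $V'$ meets $Z$.

For a fixed set $Z$, let $E_Z$ be the event that every maximizer meets $Z$, for all such $V'$. This event depends only on the samples outside $Z$. By conditional independence,
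$$\begin{aligned}\mathbb P_t\big(E_Z,\ V_i<\theta_i-\eta\ \ \forall i\in Z\big)&=\mathbb P_t\big(E_Z,\ V_i\ge\theta_i-\eta\ \ \forall i\in Z\big)\prod_{i\in Z}o_i^-(N_i(t))\\&\le\mathbb P_t\big(x(t)\cap Z\ne\emptyset\big)\prod_{i\in Z}o_i^-(N_i(t)).\end{aligned}$$
The vector $(N_i(t))_{i\in Z}$ increases whenever $x(t)$ meets $Z$. The expectation of the right side, summed over all $t$, is therefore at most $\mathbb E\prod_{i\in Z}W_i\le(7/\eta^3)^{|Z|}$.

Let $X_1$ be the total number of suboptimal rounds without $O_t$. Summing over all $Z$ with $1\le|Z|\le k$ gives $\mathbb E\,X_1\le(8d/\eta^3)^k$.

**Rounds with $O_t$.** Let $X_2$ count the pairs $(i,t)$ with $V_i(t)>\theta_i+\eta$ and $o_i^+(N_i(t))\le t^{-2}$. Then $\mathbb E\,X_2\le2d$.

In every other round $t\le T$ with $O_t$, some played item has $o_i^+(N_i(t))>T^{-2}$. Put $\Lambda_i=\sum_je^{\beta j/2}o_i^+(j)$, so that $\mathbb E\,\Lambda_i\le27/\eta^3$ by Lemma 7. The number of indices $j$ with $o_i^+(j)>T^{-2}$ is at most
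$$1+\frac2\beta\ln(1+\Lambda_i)+\frac4\beta\ln T .$$

**Conclusion.** Set $K=144d/\delta^2$ and
$$X=X_1+X_2+\sum_{i=1}^d\Big(1+\frac2\beta\ln(1+\Lambda_i)\Big).$$
Jensen's inequality gives $\mathbb E\,X\le(Cd/\delta^3)^k$ for a universal $C$. For all $T$ simultaneously, at most $X+K\ln T$ of the first $T$ rounds are suboptimal. Each costs at most $m$, which proves the regret bound.

If $T<\tau$, all of the first $T$ rounds are suboptimal, so
$$T\le X+K\ln T\le X+T/2+K\ln(2K).$$
Thus $\tau\le1+2X+2K\ln(2K)$, and the bound on $\mathbb E\,\tau$ follows after enlarging $C$. The bound on $k$ for matchings was shown in Section B.5. ∎
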